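\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bS}{\bar{\Sigma}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\G}{\mathtt{G}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\Span}{Span}

\title{Gradient-Guided Diffusion as Plain Gradient Ascent:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained diffusion model can be steered by the gradient of an external objective. For linear score classes and smooth concave objectives, Guo, Yuan, Yang, Chen and Wang proved that $K$ rounds of guidance and fine-tuning bring the objective value at the output mean within $\tilde{\cO}(1/K)$ of the maximum over the latent subspace. Their proof passes through an auxiliary regularized problem. We give a short, self-contained proof that avoids it. When the score is refitted to the newest batch, each round is an exact gradient step from the batch mean, and one elementary inequality, used at two points, gives the rate. The output law of the guided sampler follows from a rank-one identity and two scalar differential equations. The resulting bound is $\cO(1/K)$, with no logarithm of $K$ and with smaller batches. Their companion theorem on guidance without fine-tuning follows from a one-line contraction.
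\end{abstract}

\section{Introduction}

Diffusion models generate data by following a learned score function from noise to a sample \cite{ho,song}. Many applications ask for samples that also do well on a given objective. This can be arranged by adding a guidance term at sampling time \cite{dhariwal,chung}, or by fine-tuning the model on its own output \cite{black}.

Guo, Yuan, Yang, Chen and Wang \cite{guo} analyzed both mechanisms as optimization methods, for data on a linear subspace and linear score classes. Guidance alone converges geometrically to a regularized optimum \cite[Theorem 2]{guo}. Their main result is that guidance with fine-tuning reaches the unregularized optimum on the subspace at rate $\tilde{\cO}(1/K)$ \cite[Theorem 3]{guo}.

\paragraph{Problem and Challenges.}
The proof in \cite{guo} has two halves. The first finds the output law using Gaussian conditioning, time reversal of diffusions and the data processing inequality. The second introduces a strongly concave regularized objective, proves a linear rate for it by co-coercivity, bounds the regularization bias, and balances the two errors. This suggests two questions: \textit{(i)} Can the output law be read directly from the sampler? \textit{(ii)} Does the unregularized theorem need a regularized problem at all?

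\paragraph{Scope and Contribution.}
We keep the algorithms and assumptions of \cite{guo}, and use none of its lemmas without proof.

\smallskip\noindent$\bullet$ \textbf{Compute the output law directly.}
One matrix multiplication shows that the guided score is again a Gaussian score. The sampler then splits into scalar equations (Lemma~\ref{lem:law}). Conditioning, time reversal and total variation are not needed.

\smallskip\noindent$\bullet$ \textbf{Treat guidance alone as a contraction.}
The smoothness assumption itself says that the update is a contraction. This replaces the co-coercivity argument (Theorem~\ref{thm:reg}).

\smallskip\noindent$\bullet$ \textbf{Prove the main theorem without regularization.}
The main theorem asserts that suitable fine-tuning weights exist. We put all the weight on the newest batch. The auxiliary problem, its linear rate, the bias bound and the balancing step then disappear (Theorem~\ref{thm:main}). This proof does not use Theorem~\ref{thm:reg}, and it removes both logarithms of $K$ from the bound.

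\section{Related Works}

\paragraph{Guided Diffusion as Optimization.}
The framework and the two convergence theorems are due to \cite{guo}. So are the formulas for the trained score and the output law, and the reading of the output mean as a gradient update. We know of no other proof of these theorems. Later guarantees concern different algorithms. Zhang et al.\ \cite{zhang} treat the denoiser as an approximate projection along one trajectory, and Takakura et al.\ \cite{takakura} treat concave functionals of the output law under a log-Sobolev condition.

\paragraph{Diffusion Models with Gaussian Scores.}
The output law is obtained in \cite{guo} from Anderson's time reversal \cite{anderson}. Pierret and Galerne \cite[Proposition 2]{pierret} solve the unguided Gaussian sampler explicitly, including singular covariances. Our scalar computation is a version of theirs. The reduction of the guided sampler to that case is the calculation behind the Sherman--Morrison formula \cite{sherman}.

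\paragraph{Theory of Gradient Methods.}
The inequality we use, and its application at both the optimum and the previous iterate, are classical; see Beck and Teboulle \cite[Lemma 2.3 and Theorem 3.1]{beck}. Potentials like ours are surveyed in \cite{bansal}. Schmidt, Le Roux and Bach \cite{schmidt} allow errors in the gradient. Their bound for the basic method on convex problems controls the averaged or best iterate, whereas the last iterate is needed here. Our contribution is to choose the weights so that the classical last-iterate argument applies almost unchanged.

\section{Preliminaries: Linear Scores and Gradient Guidance}\label{sec:prelim}

We recall the setting of \cite{guo}. The pre-training data $\cD\subset\RR^D$ have empirical mean $\bmu$ and covariance $\bS$. We write $\bS^{-1}$ for the Moore--Penrose inverse and $\|x\|_P^2=x^\top Px$.

\begin{assumption}[Subspace Data]\label{as:data}
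The data have the form $X=AU$, where $A\in\RR^{D\times d}$ has orthonormal columns and $U$ has nonsingular empirical covariance. Thus $V:=\Span(A)$ contains $\bmu$ and is the range of $\bS$.
\end{assumption}

\begin{assumption}[Concave Smooth Objective]\label{as:f}
The function $f:\RR^D\to\RR$ is concave and differentiable, and there is $L>0$ with $\|\nabla f(x)-\nabla f(x')\|_{\bS}\le L\|x-x'\|_{\bS^{-1}}$ for all $x,x'$.
\end{assumption}

\paragraph{Forward Process and Score Matching.}
Let $\alpha=\alpha(t)=e^{-t/2}$ and $h=h(t)=1-e^{-t}$.\footnote{The forward process in \cite{guo} has a speed $q(t)$, but its sampler is the time reversal for $q\equiv1$, which we adopt. Any other speed, with the matching sampler, reduces to this case by the time change $t\mapsto\int_0^tq$.} The noised version of $x_0$ is $x_t=\alpha x_0+\sqrt h\,\xi$, with independent $\xi\sim\cN(0,I)$. A score is trained by minimizing
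\begin{equation}\label{eq:loss}
\int_0^T\EE\,\big\|s(x_t,t)+\xi/\sqrt h\big\|^2\dif t .
\end{equation}
Pre-training draws $x_0$ from $\cD$ and minimizes over $\cS=\{s(x,t)=C_tx+b_t\}$. Fine-tuning draws $x_0$ from a weighted mixture of $\cD$ and the generated batches. It minimizes over the subclass $\cS'$ in which $C_t$ keeps its pre-trained value.

\paragraph{Guided Generation.}
Given a score $s$, a vector $g$, and parameters $y\in\RR$ and $\beta(t)>0$, the guidance is
\begin{equation}\label{eq:G}
\G(x,t)=-\beta(t)\,\nabla_x\big(y-g^\top\hat x_0(x,t)\big)^2,
\qquad \hat x_0(x,t)=\frac{x+h\,s(x,t)}{\alpha}.
\end{equation}
The model $(s,\G)$ generates a sample by running
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=\Big[\tfrac12X_t+(s+\G)(X_t,T-t)\Big]\dif t+\mathrm{d}W_t,
\qquad X_0\sim\cN(0,I).
\end{equation}
Its output law at horizon $T$ is the limit of the law of $X_t$ as $t\uparrow T$. As in \cite{guo}, the convergence theorems concern sampling in the limit $T\to\infty$.

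\paragraph{The Two Algorithms.}
Algorithms 1 and 2 of \cite{guo} start from the pre-trained score and $\G=0$. Round $k=0,\dots,K-1$ has the following steps.
\begin{enumerate}
\item Draw $B_k$ independent samples from the current model. Compute their mean $\bar z_k$ and $g_k=\nabla f(\bar z_k)$.
\item In Algorithm 2 only, fine-tune the score.
\item Replace the guidance by \eqref{eq:G}, using the current score and $g=g_k$.
\end{enumerate}
The batch sizes, the mixture weights, $y$ and $\beta$ are tuning parameters. As in the proofs in \cite{guo}, $y$ and $\beta$ are set in each round after $g_k$ is known. Let $\mu_k$ be the mean of the model obtained after $k$ rounds. It is a function of the earlier batches.

\paragraph{Notations.}
We give $V$ the inner product $\langle x,x'\rangle=x^\top\bS^{-1}x'$, with norm $|\cdot|$, and put
\[
F(x)=\bS\,\nabla f(x).
\]
For $w\in V$ we have $\langle F(x),w\rangle=\nabla f(x)^\top w$. So $F$ is the gradient of $f$ on the Euclidean space $V$, and Assumption~\ref{as:f} gives $|F(x)-F(x')|\le L|x-x'|$. For $\nu\in\RR^D$ and a matrix $Q\succeq0$, define
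\[
Q_t=\alpha^2Q+hI,\qquad s_{\nu,Q}(x,t)=-Q_t^{-1}(x-\alpha\nu).
\]
We call $s_{\nu,Q}$ a \emph{Gaussian score}. Throughout, $\delta\in(0,1)$,
\[
\Gamma=2d+4\log(1/\delta),\qquad e_k=|\bar z_k-\mu_k| .
\]

\section{A Primer on One Round of Guidance}\label{sec:primer}

Assumption~\ref{as:data} is in force in this section. Full proofs are in Appendix~\ref{app:primer}.

\subsection{Guidance Turns One Gaussian Score into Another}

\begin{lemma}[Trained Scores]\label{lem:score}
Pre-training returns $s_{\bmu,\bS}$. Fine-tuning on a mixture with mean $m$ returns $s_{m,\bS}$.
\end{lemma}

\begin{lemma}[Output Law]\label{lem:law}
Let $m\in V$ and $g\in\RR^D$, and let $\G$ be the guidance \eqref{eq:G} for $s=s_{m,\bS}$.
\begin{enumerate}
\item[(a)] Put $v=\bS g$, $c=1+g^\top v$ and $c_t=c-\alpha^2v^\top\bS_t^{-1}v$. Then $c_t\ge1$. For any $\eta\ge0$, the parameters
\begin{equation}\label{eq:param}
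y=g^\top m+\eta c,\qquad \beta(t)=\frac1{2c_t}
\end{equation}
give, as $T\to\infty$, the output law $\cN(m+\eta\bS g,\,Q)$, where $0\preceq Q:=\bS-vv^\top/c\preceq\bS$.
\item[(b)] For all $y$, $\beta$ and $T\le\infty$ for which the output is defined, it lies in $V$ almost surely.
\end{enumerate}
\end{lemma}

\paragraph{Proof Sketch.}
Multiplying by $Q_t$ verifies that $s_{m,\bS}+\G=s_{m+\eta v,Q}$. In an eigenbasis of $Q$, the mean and variance of each coordinate of \eqref{eq:sde} solve scalar linear equations.

\paragraph{Remarks.}
\textbf{(1)} The case $g=0$ is the unguided model, so $\mu_0=\bmu$.
\textbf{(2)} The parameters \eqref{eq:param} are those of \cite{guo} with unit observation noise, after correcting a misprint. One has $c_t=1+g^\top\bS(I+\alpha^2\bS/h)^{-1}g$, and the first $\bS$ is printed there as $\bS^{-1}$.

\subsection{Batch Means Stay Close to Model Means}

\begin{lemma}[Sampling Error]\label{lem:noise}
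Suppose that, given the earlier rounds, the samples of each round $k$ are independent Gaussians with mean $\mu_k$ and covariance at most $\bS$. Fix $p_0,\dots,p_{K-1}\ge0$ with $\sum_kp_k\le1$. Then, with probability at least $1-\delta$,
\[
\sum_{k<K}p_kB_ke_k^2\le\Gamma .
\]
\end{lemma}

\section{Gradient-Guided Diffusion as a Contraction}\label{sec:reg}

Without fine-tuning, the score stays centered at $\bmu$. For $\lambda>0$, let $x^*_\lambda$ be the unique maximizer over $V$ of
\[
f_\lambda(x)=f(x)-\tfrac\lambda2|x-\bmu|^2,
\]
and let $R_\lambda=|x^*_\lambda-\bmu|$.

\begin{theorem}[Convergence to the Regularized Maximum]\label{thm:reg}
Under Assumptions~\ref{as:data} and~\ref{as:f}, the models produced by Algorithm 1 generate samples in $V$. Let $\lambda>L$ and $\rho=L/\lambda$. In round $k$, use \eqref{eq:param} with $m=\bmu$ and $\eta=1/\lambda$, and take $B_k\ge(1-\rho)^{-2}\rho^{-4k}$. Then, with probability at least $1-\delta$,
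\[
|\mu_K-x^*_\lambda|\le\rho^K\big(R_\lambda+\sqrt\Gamma\big),
\qquad
\big|f(x^*_\lambda)-f(\mu_K)\big|\le2\lambda\rho^K\big(R_\lambda+\sqrt\Gamma\big)^2 .
\]
\end{theorem}

\paragraph{Proof Sketch.}
The mean $\mu_{k+1}$ is the image of $\bar z_k$ under $x\mapsto\bmu+F(x)/\lambda$. This map is $\rho$-Lipschitz and fixes $x^*_\lambda$. See Appendix~\ref{app:reg}.

\paragraph{Remark.}
The proof in \cite{guo} uses the same batch sizes and counts $R_\lambda^2$ as $\cO(d)$. With that convention, Theorem~\ref{thm:reg} gives its bound $\lambda(L/\lambda)^K\cO(d\log(K/\delta))$.

\section{Adaptive Fine-Tuning as Plain Gradient Ascent}\label{sec:main}

Fine-tuning lets us move the center of the score. We move it to the point at which the gradient was queried.

\begin{theorem}[Convergence to the Unregularized Maximum]\label{thm:main}
Under Assumptions~\ref{as:data} and~\ref{as:f}, the models produced by Algorithm 2 generate samples in $V$. Suppose that $f$ attains its maximum $f_A^*$ over $V$ at $x^*$, and let $R=|x^*-\bmu|$. In round $k$, take $B_k=B$, put all fine-tuning weight on the newest batch, and use \eqref{eq:param} with $m=\bar z_k$ and $\eta=1/L$. Then, with probability at least $1-\delta$,
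\begin{equation}\label{eq:main}
f^*_A-f(\mu_K)\le\frac{3LR^2}{2K}+\frac{3LK\,\Gamma}{B}.
\end{equation}
In particular, $B=K^2$ gives
\[
f^*_A-f(\mu_K)\le\frac{3L}{K}\Big(\frac{R^2}2+2d+4\log\frac1\delta\Big).
\]
\end{theorem}

\paragraph{Proof Sketch.}
Now $\mu_{k+1}=\bar z_k+F(\bar z_k)/L$ is an exact gradient step, and sampling only displaces its starting point. Comparing this step with $\mu_k$ shows that $f$ drops by at most $Le_k^2/2$. Comparing it with $x^*$ gives the usual telescoping term. See Appendix~\ref{app:main}.

\paragraph{Remarks.}
\textbf{(1)} \emph{Theorem~\ref{thm:main} contains Theorem 3 of \cite{guo}.} That theorem assumes that the maximizers $x^*_\lambda$ exist and are bounded over all $\lambda\ge0$, of which we need only existence at $\lambda=0$. It concludes that some choice of the tuning parameters achieves
\[
f_A^*-f(\mu_K)=\cO\Big(\frac{dL^2\log K}{K}\log\frac K\delta\Big)
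\]
with probability $1-\delta$. For $K\ge3$ we have $\Gamma\le6d\log(K/\delta)$. So for $B\ge K^2/L$, the right side of \eqref{eq:main} is at most
\[
\Big(18+\frac{3R^2}{2dL}\Big)\frac{dL^2}{K}\log\frac K\delta .
\]
The implied constant in \cite{guo} also contains $R^2/(dL)$, since the last step of that proof absorbs a term $LR^2\log K/K$. The batches there grow to order $K^4/\log^2K$, while ours have order $K^2$.

\smallskip\noindent
\textbf{(2)} \emph{The first round.} In \cite{guo}, the symbol $\cD_0$ denotes both the pre-training data and the batch of round $0$. One may therefore read Algorithm 2 as refitting only to $\cD$ in round $0$. In that case, take $m=\bmu$ and $\eta=0$ in that round. Then $\mu_1=\bmu$, and our proof applies to the remaining $K-1$ rounds. For $K\ge2$ this at most doubles \eqref{eq:main}.

\smallskip\noindent
\textbf{(3)} \emph{The pre-training data may be kept in the mixture.} Give weight $\lambda/(L+\lambda)$ to $\cD$ and the rest to the newest batch. Use \eqref{eq:param} with the mixture mean and $\eta=1/(L+\lambda)$. The update is then the same gradient step for $f_\lambda$, with $L+\lambda$ in place of $L$. From $f_\lambda(x^*_\lambda)\ge f_\lambda(x^*)$ we get $R_\lambda\le R$ and
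\[
f_A^*-f(\mu_K)\le\tfrac\lambda2R^2+f_\lambda(x_\lambda^*)-f_\lambda(\mu_K).
\]
Hence the $\cO(1/K)$ rate holds for every $0<\lambda\le L/K$.

\section{Conclusion}

With a linear score, one round of guidance moves the mean from the center of the score along a preconditioned gradient. A fixed center gives a contraction, and a center at the newest batch mean gives gradient ascent. This yields both convergence theorems of \cite{guo} by elementary arguments. Like the originals, the results concern linear scores, the limit $T\to\infty$, and the objective value at the output mean.

\appendix

\section{Proofs for Section~\ref{sec:primer}}\label{app:primer}

\subsection{Proof of Lemma~\ref{lem:score}}

For each $t>0$, minimizing the integrand of \eqref{eq:loss} is a least-squares regression of $-\xi/\sqrt h$ on $x_t$. The response has mean zero, so for any slope $C_t$ the best intercept is $b_t=-\alpha C_t\EE x_0$. In pre-training, $x_t$ has covariance $\bS_t$, and its cross-covariance with the response is $-I$. The best slope is therefore $C_t=-\bS_t^{-1}$. \qed

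\subsection{Proof of Lemma~\ref{lem:law}}

\paragraph{The guided score.}
Since $\alpha^2\bS\bS_t^{-1}\bS\preceq\bS$, we have $c_t\ge1$. Cauchy--Schwarz gives $(x^\top v)^2\le c\,x^\top\bS x$ for all $x$, so $0\preceq Q\preceq\bS$.

The identity $I-h\bS_t^{-1}=\alpha^2\bS\bS_t^{-1}$ gives $\hat x_0=m+\alpha\bS\bS_t^{-1}(x-\alpha m)$. Put $u=\alpha\bS_t^{-1}v\in V$ and $\omega=u^\top(x-\alpha m)$. Then $g^\top\hat x_0=g^\top m+\omega$, and so
\begin{equation}\label{eq:Gform}
\G=2\beta(t)\,(y-g^\top m-\omega)\,u\in V .
\end{equation}
With the parameters \eqref{eq:param}, this is $\G=(\eta c-\omega)u/c_t$. From $Q_t=\bS_t-\alpha^2vv^\top/c$ we get $Q_tu=\alpha(c_t/c)v$, and hence
\[
Q_t\G=\alpha\Big(\eta-\frac\omega c\Big)v,
\qquad
Q_t\,s_{m,\bS}=-(x-\alpha m)+\alpha\frac\omega c\,v .
\]
Adding these shows that $s_{m,\bS}+\G=s_{m+\eta v,\,Q}$.

\paragraph{Part (a).}
In an orthonormal eigenbasis of $Q$, the coordinates of \eqref{eq:sde} now solve independent scalar linear equations, so they are independent Gaussians. Fix a coordinate. Let $\sigma\ge0$ be its eigenvalue and $\nu$ the corresponding coordinate of $m+\eta v$. With $\tau=T-t$ and $\sigma_\tau=1+(\sigma-1)e^{-\tau}$, its equation is
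\begin{equation}\label{eq:scalar}
\mathrm{d}X_t=\Big[\frac{X_t}2-\frac{X_t-\alpha(\tau)\nu}{\sigma_\tau}\Big]\dif t+\mathrm{d}W_t .
\end{equation}
Write the mean of $X_t$ as $\alpha(\tau)\nu+\varphi(\tau)$ and its variance as $\sigma_\tau+\psi(\tau)$. Using $\alpha'=-\alpha/2$ and $\sigma_\tau'=1-\sigma_\tau$, the equations for these two moments become
\[
\varphi'=\Big(\frac1{\sigma_\tau}-\frac12\Big)\varphi,\qquad
\psi'=2\Big(\frac1{\sigma_\tau}-\frac12\Big)\psi,
\]
with $\varphi(T)=-\alpha(T)\nu$ and $\psi(T)=1-\sigma_T$. The factor in parentheses is the logarithmic derivative of $\sigma_\tau/\alpha(\tau)$. Letting $\tau\downarrow0$, we find that the output at horizon $T$ has law
\begin{equation}\label{eq:finiteT}
\cN\big(\nu-\kappa\,\alpha(T)\nu,\ \sigma+\kappa^2(1-\sigma_T)\big),
\qquad \kappa=\frac{\alpha(T)\,\sigma}{\sigma_T}.
\end{equation}
As $T\to\infty$ we have $\sigma_T\to1$ and $\kappa\to0$, so this law tends to $\cN(\nu,\sigma)$.

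\paragraph{Part (b).}
By \eqref{eq:Gform}, $\G\in V$ for all $y$ and $\beta$. Also $m\in V$, and $\bS_t=hI$ on the orthogonal complement of $V$ in $\RR^D$. So each coordinate of \eqref{eq:sde} orthogonal to $V$ solves \eqref{eq:scalar} with $\sigma=\nu=0$. By \eqref{eq:finiteT}, its output is $0$ for every $T$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

Given the earlier rounds, $\sqrt{B_k}\,\bS^{-1/2}(\bar z_k-\mu_k)$ is a centered Gaussian with covariance at most $AA^\top$, and its squared Euclidean length is $B_ke_k^2$. A standard normal $\gamma$ has $\EE\exp(\gamma^2/4)=\sqrt2$, so $\EE\exp(B_ke_k^2/4)\le2^{d/2}$. Increasing $p_0$ if necessary, assume $\sum_kp_k=1$. By convexity of the exponential,
\[
\EE\exp\Big(\frac14\sum_kp_kB_ke_k^2\Big)\le2^{d/2}.
\]
By Markov's inequality, the failure probability is at most $2^{d/2}\exp(-\Gamma/4)\le\delta$. \qed

\section{Proofs for Sections~\ref{sec:reg} and~\ref{sec:main}}

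In both algorithms, Lemma~\ref{lem:score} shows that every score is $s_{m,\bS}$, where $m$ is an average of data points and earlier samples. By Lemma~\ref{lem:law}(b) and induction on the rounds, every such $m$ and every sample lies in $V$. This proves the subspace claims. With the parameters of either theorem, Lemma~\ref{lem:law}(a) supplies the hypothesis of Lemma~\ref{lem:noise}.

\subsection{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Lemma~\ref{lem:law}(a) and the first-order condition for $x^*_\lambda$ give
\[
\mu_{k+1}=\bmu+F(\bar z_k)/\lambda,\qquad x^*_\lambda=\bmu+F(x^*_\lambda)/\lambda .
\]
Subtracting, $r_k=|\mu_k-x^*_\lambda|$ satisfies $r_{k+1}\le\rho(r_k+e_k)$. Hence $r_K\le\rho^K(R_\lambda+\sum_{k<K}\rho^{-k}e_k)$.

Let $p_k=(1-\rho)\rho^k$, so that $\sum_kp_k\le1$ and $\rho^{-k}\le p_k\sqrt{B_k}$. By Cauchy--Schwarz and Lemma~\ref{lem:noise}, $\sum_{k<K}\rho^{-k}e_k\le\sqrt\Gamma$ with probability at least $1-\delta$. This gives the first bound. On the segment from $x^*_\lambda$ to $\mu_K$ we then have $|F|\le\lambda R_\lambda+Lr_K\le2\lambda(R_\lambda+\sqrt\Gamma)$. Multiplying by the length $r_K$ of the segment gives the second bound. \qed

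\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $z\in V$ let $z^+=z+F(z)/L$. By Lemmas~\ref{lem:score} and~\ref{lem:law}(a), $\mu_{k+1}=\bar z_k^{\,+}$. For $x\in V$, concavity and the Lipschitz bound on $F$ give, respectively,
\[
f(x)\le f(z)+\langle F(z),x-z\rangle,\qquad
f(z^+)\ge f(z)+\langle F(z),z^+-z\rangle-\tfrac L2|z^+-z|^2 .
\]
Subtract, and substitute $F(z)=L(z^+-z)$:
\begin{equation}\label{eq:three}
\tfrac2L\big(f(x)-f(z^+)\big)\le|x-z|^2-|x-z^+|^2 .
\end{equation}
Let $\Delta_k=\frac2L(f_A^*-f(\mu_k))\ge0$ and $r_k=|\mu_k-x^*|$. Apply \eqref{eq:three} with $z=\bar z_k$, first at $x=\mu_k$ and then at $x=x^*$:
\[
\Delta_{k+1}\le\Delta_k+e_k^2,\qquad \Delta_{k+1}+r_{k+1}^2\le(r_k+e_k)^2 .
\]
Add $k$ times the first inequality to the second, and use $2r_ke_k\le r_k^2/K+Ke_k^2$. For $k<K$, the quantity $\Phi_k=k\Delta_k+r_k^2$ then satisfies
\[
\Phi_{k+1}\le(1+1/K)\,\Phi_k+2Ke_k^2 .
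\]
Since $\Phi_0=R^2$ and $(1+1/K)^K<3$,
\[
f_A^*-f(\mu_K)\le\frac{L\,\Phi_K}{2K}\le\frac{3LR^2}{2K}+3L\sum_{k<K}e_k^2 .
\]
By Lemma~\ref{lem:noise} with $p_k=1/K$, the last sum is at most $K\Gamma/B$ with probability at least $1-\delta$. \qed

\end{document}
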